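# On the optimality of certainty equivalence for robust restless bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the arms of a restless multi-armed bandit are known only approximately, one can plan for the nominal model (certainty equivalence) or for the worst model in an uncertainty set (robust planning). We determine how much an efficient robust method can gain in the worst case. For $n$ arms, discount factor $\gamma$ and total variation uncertainty $\delta$, a certainty equivalent policy is within $\gamma\delta n/(1-\gamma)^2+O(\sqrt n\log n)$ of the max-min optimum. Unless P = NP, no polynomial-time policy improves the leading term by any constant factor, even for identical arms. We also identify the robust counterpart of Whittle's relaxation. The arms decouple asymptotically when the activation price is a random process that nature sees one step before the decision maker. Deterministic prices can leave a gap linear in $n$. Approximating the many-arm limit, a linear programming problem in the absence of uncertainty, is PSPACE-complete.

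**Keywords** Restless multi-armed bandits · Robust Markov decision process · Certainty equivalence · Lagrangian relaxation · Hardness of approximation

## 1 Introduction

There are two standard ways to control a Markov decision process (MDP) whose dynamics are uncertain. Robust planning maximizes the worst-case reward over a set of models (Iyengar, 2005; Nilim & El Ghaoui, 2005). Certainty equivalence plans for one nominal model and ignores the uncertainty.

Sinha and Mahajan (2025) consider this choice for restless multi-armed bandits (RMABs), in which at most $m$ of $n$ controlled Markov chains may be activated at a time (Whittle, 1988). They set robust planning aside as too expensive, and bound the loss of certainty equivalence in terms of the errors of the individual arms.

Known results do not show that this retreat is necessary. Exact control of an RMAB is PSPACE-hard (Papadimitriou & Tsitsiklis, 1999), but the obstacle disappears when a loss of $o(n)$ is allowed. Putting a price on activation decouples the arms and leads to asymptotically optimal policies (Weber & Weiss, 1990; Zayas-Cabán et al., 2019; Brown & Smith, 2020; Gast et al., 2022; Ghosh et al., 2023). The robust problem for a single arm is also easy. One might therefore expect the two techniques to combine. This paper asks: *does the robust RMAB decouple, and can an efficient policy guarantee more than certainty equivalence does?*

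For *rested* bandits, Caro and Das Gupta (2015) and Kim and Lim (2016) showed that robust index policies need not be optimal, and proposed heuristics and bounds. Cohen and Treetanthiploet (2022) recovered an index theorem under a weaker notion of optimality.

For *restless* bandits, Killian et al. (2022) treat interval uncertainty under a minimax regret criterion by deep reinforcement learning, without a polynomial-time guarantee. Large-population limits are known for related adversarial models, such as games between mean-field teams (Guan et al., 2024) and mean-field control with uncertain common noise (Laurière et al., 2025). Those limits are dynamic programs over population distributions, and do not separate into single-agent problems. We know of no earlier asymptotically exact decomposition of the robust RMAB, nor of a hardness result for it that survives in the many-arm limit.

This paper makes three contributions.

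1. We find the exact worst-case leading term of the robust sub-optimality that polynomial-time policies can achieve. Certainty equivalence attains it.
2. We construct a relaxation with random prices that is asymptotically exact for arbitrary heterogeneous arms. It requires no indexability, mixing or non-degeneracy assumption.
3. We show that evaluating this relaxation is PSPACE-complete.

Section 2 gives the model and the theorems, and Sect. 3 gives an example. The proofs are in Sect. 4, and Sect. 5 concludes.

### 1.1 Notation used

Superscripts index arms, and bold letters denote vectors over all arms. We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. The set of finitely supported distributions on $\mathsf X$ is $\Delta(\mathsf X)$, and $d_{\rm TV}(p,p')=\frac12\|p-p'\|_1$. The effective horizon is
$$H=1/(1-\gamma).$$
We often use that a sum $X$ of independent Bernoulli variables satisfies $\mathbb E|X-\mathbb EX|\le\sqrt{\mathbb EX}$.

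## 2 Problem formulation and main results

### 2.1 Restless multi-armed bandits with uncertain arms

Arm $i\in[n]$ has a finite state space $\mathsf S^i$ and a reward $r^i:\mathsf S^i\times\{0,1\}\to[0,1]$. For each state and action it has a nonempty compact uncertainty set $\mathsf P^i(s,a)\subseteq\Delta(\mathsf S^i)$. Arms with the same data form a *class*. We write $D$ for the sum, over classes, of the number of states. The arms are *identical* if there is one class; their initial states may still differ.

At time $t$, the decision maker observes $\boldsymbol S_t$ and selects $\boldsymbol A_t$ from $\mathsf A(m)=\{\boldsymbol a\in\{0,1\}^n:\sum_i a^i\le m\}$, where $1\le m<n$. The reward is $\boldsymbol r(\boldsymbol S_t,\boldsymbol A_t)=\sum_i r^i(S^i_t,A^i_t)$. Nature then selects $p^i_t\in\mathsf P^i(S^i_t,A^i_t)$, and the arms move independently according to these distributions. We consider two kinds of nature.

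- An *adaptive* nature may base its choices on the whole history, including the current action.
- A *static* nature fixes one kernel for each arm at the outset and does not disclose it.

Policies may be randomized and history dependent. For either kind of nature, define
$$V^\pi(\boldsymbol s)=\inf_{\text{nature}}\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\boldsymbol r(\boldsymbol S_t,\boldsymbol A_t)\,\Big|\,\boldsymbol S_0=\boldsymbol s\Big],\qquad V^*=\sup_\pi V^\pi,\qquad \mathrm{Gap}^\pi=V^*-V^\pi .$$

Given nominal kernels $\hat p^i$, we say that arm $i$ has *$\delta^i$-ball uncertainty* if
$$\mathsf P^i(s,a)=\{p:d_{\rm TV}(p,\hat p^i(\cdot\mid s,a))\le\delta^i\}.$$
Up to normalization, this is the total variation mismatch of Sinha and Mahajan (2025). An arm has *interval uncertainty* if each set is given by lower and upper bounds on the transition probabilities.

### 2.2 The certainty equivalent policy

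Let $\hat R_t(\boldsymbol s)$ be the value of the usual $t$-step relaxation of the nominal model:
$$
\begin{aligned}
\max_{y\ge0}\quad&\sum_{k<t}\gamma^k\sum_{i,z,a}y^i_k(z,a)\,r^i(z,a)\\
\text{s.t.}\quad&\sum_a y^i_0(z,a)=\mathbb 1\{z=s^i\},\qquad \sum_{i,z}y^i_k(z,1)\le m,\\
&\sum_a y^i_{k+1}(z',a)=\sum_{z,a}y^i_k(z,a)\,\hat p^i(z'\mid z,a).
\end{aligned}\tag{1}
$$

Put $T=\lceil H\ln n\rceil$. At time $t<T$, the *certainty equivalent policy* $\hat\pi$ computes a basic optimal solution of (1) from the current state, with horizon $T-t$. It activates the arms with $y_0^i(S^i_t,1)=1$. From time $T$ on, it is passive.

This is a version of the re-solving policies of Gast et al. (2022) and Ghosh et al. (2023). It does not use the uncertainty sets. We prefer it to the Whittle index policy, which can lose order $n$ under discounting even when the model is exact (Ghosh et al., 2023).

### 2.3 Problem formulation: efficient policies and decoupled bounds

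For identical arms with rational data and $\delta$-ball uncertainty, let $\Lambda$ be the sum of $H$, $1/\delta$, and the number of bits describing one arm, $\gamma$ and $\delta$. A *polynomial-time policy* is an algorithm that receives the instance and the history, and computes the action at time $t$ in time polynomial in $n$, $t$ and $\Lambda$. The policy $\hat\pi$ is an example.

**Problem 1** Find the smallest $\mathrm{Gap}^\pi$ that a polynomial-time policy can guarantee when the number of arms is large.

**Problem 2** Find an upper bound on $V^*$ that separates over the arms and is exact up to $o(n)$.

The answer to Problem 2 uses the following objects.

**Definition 1** (Price trees) The set $\mathcal T_0$ contains only the empty tree, and $\mathcal T_{t+1}=[0,H]\times\Delta(\mathcal T_t)$. Thus a tree $(\lambda,\nu)$ consists of a current price $\lambda$ and a distribution $\nu$ over continuations. For the empty tree, set $v^i=0$ and $c=0$. Recursively, set
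$$
\begin{aligned}
q^i_\tau(s,a)&=r^i(s,a)+\gamma\min_{p\in\mathsf P^i(s,a)}\sum_{s'}p(s')v^i_\tau(s'),\\
v^i_{(\lambda,\nu)}(s)&=\max_{a\in\{0,1\}}\big\{\mathbb E_{\tau\sim\nu}\,q^i_\tau(s,a)-\lambda a\big\},\\
c_{(\lambda,\nu)}&=\lambda+\gamma\,\mathbb E_{\tau\sim\nu}\,c_\tau .
\end{aligned}\tag{2}
$$
The *random price relaxation* is $R=\lim_{t\to\infty}R_t$, where
$$R_t(\boldsymbol s)=\inf_{\tau\in\mathcal T_t}\mathcal L_\tau(\boldsymbol s),\qquad \mathcal L_\tau(\boldsymbol s)=\sum_i v^i_\tau(s^i)+m\,c_\tau .$$

The limit exists by Lemma 4 below. By induction, $v^i_\tau$ and $q^i_\tau$ take values in $[0,H]$, and $c_\tau\in[0,H^2]$. In (2), the action is chosen before the continuation $\tau$ is drawn, and nature moves after seeing $\tau$.

### 2.4 Main results

**Theorem 1** (Optimality of certainty equivalence) *The following hold for both adaptive and static nature.*

*(a) For arbitrary arms with $\delta^i$-ball uncertainty and every initial state,*
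$$\mathrm{Gap}^{\hat\pi}\le\gamma H^2\sum_i\delta^i+5H^3\sqrt n\,\ln(n+1).$$

*(b) For every $\eta\in(0,1)$ there is $\kappa_0>0$ with the following property. Fix a rational $\kappa\in(0,\kappa_0]$ and constants $C\ge1$ and $\beta\in(0,1)$. Suppose that a deterministic polynomial-time policy $\pi$ satisfies*
$$\mathrm{Gap}^{\pi}\le(1-\eta)\,\gamma H^2n\delta+\Lambda^Cn^{1-\beta}\tag{3}$$
*on all instances with identical arms and $\delta$-ball uncertainty, where $\delta=\kappa/H$. Then* P = NP. *If a randomized polynomial-time policy does so, then* RP = NP.

**Theorem 2** (Decoupling) *For adaptive nature and arbitrary uncertainty sets, the following hold at every initial state.*

*(a) $V^*\le R$.*

*(b) $R-V^*\le\frac32H^2\sqrt{Dn}$.*

*(c) For every $\varepsilon>0$ there is a deterministic policy with $V^\pi\ge R-\varepsilon n-C(\gamma,\varepsilon)$. The constant does not depend on $n$, $m$ or the arms. For fixed $\varepsilon$ and fixed rational $\gamma$, the policy runs in polynomial time on rational instances with ball or interval uncertainty.*

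If every arm is copied $u$ times and the budget is multiplied by $u$, then $R$ is multiplied by $u$ and $D$ is unchanged. By Theorem 2, $R/n$ is therefore the limit of the optimal robust value per arm.

**Theorem 3** (Complexity of the limit) *Consider identical arms with rational data and interval uncertainty, with $n$, $H$ and $1/\varepsilon$ integers given in unary. Computing $R(\boldsymbol s)/n$ to within $\varepsilon$ is possible in polynomial space and is PSPACE-hard. On the hard instances, static nature gives the same limit.*

### 2.5 Discussion of the results

#### 2.5.1 The scope of Theorem 1

Part (a) adapts familiar arguments. The substance is part (b), which shows that even the constant in the leading term cannot be improved. This holds when $n$ is an arbitrarily large polynomial in $\Lambda$, so that the nominal problem is solved almost exactly by (1).

The statement concerns worst-case guarantees, and robust methods can still help on particular instances. The hard instances have many states per arm, a small ratio $m/n$ and a long horizon. Theorem 2(c) shows that the long horizon is necessary, although our constant $C(\gamma,\varepsilon)$ is too large for practical use.

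#### 2.5.2 The role of random prices

Prices that depend on an exogenous common signal appear in Brown and Zhang (2022). Our model has no such signal. The prices are random because nature can coordinate the arms, and their law is itself optimized. Theorem 3 implies that near-optimal price trees cannot always have polynomial size unless NP = PSPACE, since such a tree could be guessed and evaluated through (2).

#### 2.5.3 What remains of the index rule

At each step, the linear program that defines the policy of Theorem 2(c) determines a pair $(\lambda,\nu)$ through its dual. Arm $i$ then has the index
$$w^i=\mathbb E_{\tau\sim\nu}\big[q^i_\tau(s^i,1)-q^i_\tau(s^i,0)\big].\tag{4}$$
By complementary slackness, arms with $w^i>\lambda$ are active and arms with $w^i<\lambda$ are passive. The linear program resolves the ties. The rest of the population affects an index only through $\nu$.

## 3 An illustrative example

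This example shows that deterministic prices fail for arbitrarily small uncertainty. Let $m$ be even, $n=2m$ and $0<\delta\le\frac12$. Every arm becomes *due* at time 1 or at time 2. Activating a due arm earns $\gamma$ at time 1 and $1$ at time 2, so its present value is $\gamma^2$ in both cases. There are no other rewards.

- Each of $m$ *adjustable* arms is due at time 1 if it is activated at time 0, and at time 2 otherwise.
- Each of $m$ *uncertain* arms is due at time 1 with a probability in $[\frac12-\delta,\frac12+\delta]$, and at time 2 otherwise.

For deterministic prices $\lambda_0,\lambda_1,\dots$, put $\alpha_1=\gamma(\gamma-\lambda_1)$ and $\alpha_2=\gamma^2(1-\lambda_2)$. An uncertain arm is worth at least $\min(\alpha_1,\alpha_2)$. An adjustable arm is worth at least $\max(\alpha_1,\alpha_2)-\lambda_0$. Hence
$$\mathcal L\ge m(\alpha_1+\alpha_2-\lambda_0)+m(\lambda_0+\gamma\lambda_1+\gamma^2\lambda_2)=2\gamma^2m .$$

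Now let $\lambda_0=0$, and let $(\lambda_1,\lambda_2)$ be $(\gamma,0)$ or $(0,1)$ with equal probability. Later prices are zero. An adjustable arm must guess which time is free of charge, and is worth $\gamma^2/2$. Nature knows which time it is, so an uncertain arm is worth $\gamma^2(\frac12-\delta)$. Since $c=\gamma^2$, we get
$$V^*\le R\le(2-\delta)\gamma^2m .$$

This bound is asymptotically attained by activating half of the adjustable arms at time 0. If $X$ arms are due at time 1, then $2m-|X-m|$ arms can be served, and $\mathbb E|X-m|\le\delta m+\sqrt m$. Thus every deterministic price sequence overestimates $V^*$ by at least $\delta\gamma^2n/2$, while a tree with two branches is exact up to $O(\sqrt n)$.

## 4 Proof of main results

### 4.1 Roadmap of the proof

Theorems 1(a) and 2 follow from approximate Bellman inequalities for $\hat R_t$ and $R_t$. The random prices arise from one application of the minimax theorem per step, a device also used in online learning (Abernethy et al., 2009).

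For Theorem 1(b), the decision maker must commit spare arms to one of several contingency plans. All plans but one can be defeated by a perturbation that encodes a satisfying assignment of a formula. A policy satisfying (3) must give substantial weight to the safe plan, and this suffices to decide satisfiability. Feige et al. (2007) proved earlier hardness results for two-stage robust covering problems.

For Theorem 3, the decision maker hedges against nature's choices so that some of them have the same effect as fair coin tosses. The hedge is the replication strategy of the binomial option model (Cox et al., 1979).

### 4.2 Preliminary results

Let $\mathsf Y=\{\boldsymbol y\in[0,1]^n:\sum_iy^i\le m\}$, and define
$$F_\tau(\boldsymbol s,\boldsymbol y)=\sum_i\big[(1-y^i)q^i_\tau(s^i,0)+y^iq^i_\tau(s^i,1)\big]+\gamma mc_\tau .$$
This function is $H$-Lipschitz in $\boldsymbol y$ for the $\ell_1$ norm. Since $\mathcal L_\tau$ is additive over the arms, every $\boldsymbol a\in\mathsf A(m)$ satisfies
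$$F_\tau(\boldsymbol s,\boldsymbol a)=\boldsymbol r(\boldsymbol s,\boldsymbol a)+\gamma\min_{p^i\in\mathsf P^i(s^i,a^i)}\mathbb E\,\mathcal L_\tau(\boldsymbol S'),\tag{5}$$
where $\boldsymbol S'$ is the next state.

**Lemma 1** For every $\nu\in\Delta(\mathcal T_t)$,
$$\max_{\boldsymbol y\in\mathsf Y}\mathbb E_{\tau\sim\nu}F_\tau(\boldsymbol s,\boldsymbol y)=\min_{\lambda\in[0,H]}\mathcal L_{(\lambda,\nu)}(\boldsymbol s).\tag{6}$$
For every finite nonempty $\mathcal C\subseteq\mathcal T_t$,
$$\max_{\boldsymbol y\in\mathsf Y}\min_{\tau\in\mathcal C}F_\tau(\boldsymbol s,\boldsymbol y)\ge R_{t+1}(\boldsymbol s).\tag{7}$$

*Proof* With $w^i\in[-H,H]$ as in (4),
$$\max_{\boldsymbol y\in\mathsf Y}\sum_iy^iw^i=\min_{\lambda\in[0,H]}\Big\{m\lambda+\sum_i(w^i-\lambda)^+\Big\}.$$
The minimum is attained at the positive part of the $m$-th largest $w^i$. Adding $\mathbb E_\nu[\sum_iq^i_\tau(s^i,0)+\gamma mc_\tau]$ to both sides gives (6). By the minimax theorem, the left side of (7) is the minimum of (6) over $\nu\in\Delta(\mathcal C)$. □

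**Lemma 2** Let $\mathcal C\subseteq\mathcal T_t$ be finite and nonempty, and let $\boldsymbol S'$ have independent components with arbitrary laws. Then
$$\mathbb E\min_{\tau\in\mathcal C}\mathcal L_\tau(\boldsymbol S')\ge\min_{\tau\in\mathcal C}\mathbb E\,\mathcal L_\tau(\boldsymbol S')-H\min\Big\{\sqrt{\tfrac n2\ln|\mathcal C|},\ \tfrac12\sqrt{Dn}\Big\}.$$

*Proof* By Hoeffding's lemma, each centered variable $\mathcal L_\tau(\boldsymbol S')-\mathbb E\mathcal L_\tau(\boldsymbol S')$ is sub-Gaussian with variance proxy $nH^2/4$. The maximal inequality for such variables gives the first bound.

For the second, let $X(z)$ count the arms in each class-state pair $z$. The entries of $X-\mathbb EX$ sum to zero, and $v^i_\tau$ takes values in $[0,H]$. So every centered variable has absolute value at most $\frac H2\|X-\mathbb EX\|_1$. Finally, $\mathbb E\|X-\mathbb EX\|_1\le\sum_z\sqrt{\mathbb EX(z)}\le\sqrt{Dn}$. □

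**Lemma 3** Let $W_0=0,W_1,\dots,W_T$ be functions of the global state, and let $e\ge0$. Suppose that, for all $t<T$ and all $\boldsymbol s$, the action $\boldsymbol a$ taken by $\pi$ in state $\boldsymbol s$ at time $T-1-t$ satisfies
$$\boldsymbol r(\boldsymbol s,\boldsymbol a)+\gamma\,\mathbb EW_t(\boldsymbol S')\ge W_{t+1}(\boldsymbol s)-e$$
for every choice of nature. Then $V^\pi\ge W_T-He$.

*Proof* Sum the discounted inequalities along the trajectory. The rewards from time $T$ on are nonnegative. □

**Lemma 4** (a) $R_t\le R_{t+1}\le R_t+n\gamma^t$.

(b) For every integer $K\ge1$ there are finite sets $\mathcal C_t\subseteq\mathcal T_t$, depending only on $t$, $K$ and $\gamma$, such that $\min_{\tau\in\mathcal C_t}\mathcal L_\tau\le R_t+4nH^3/K$ for all arms and all states.

See Appendix A for the proof.

### 4.3 Proof of Theorem 1(a)

Regard a sequence $\lambda\in[0,H]^t$ as a tree without branching. Hats denote the quantities defined above when $\mathsf P^i(s,a)=\{\hat p^i(\cdot\mid s,a)\}$. Dualizing the budget constraints in (1) gives
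$$\hat R_t=\min_{\lambda\in[0,H]^t}\hat{\mathcal L}_\lambda .$$
Prices above $H$ are unnecessary, because the passive action is optimal at any price of at least $H$.

Let $\mathcal C$ be the set of sequences whose entries are multiples of $H/n$, so $|\mathcal C|=(n+1)^t$. Rounding the prices up does not increase any $\hat v^i$, and increases $c$ by at most $H^2/n$. Hence
$$\min_{\lambda\in\mathcal C}\hat{\mathcal L}_\lambda\le\hat R_t+H^2.\tag{8}$$

Take a basic optimal solution of (1) with horizon $t+1\le T$, and let $\boldsymbol y$ be its vector of initial activation probabilities. Weak duality for the last $t$ steps gives $\hat F_\lambda(\boldsymbol s,\boldsymbol y)\ge\hat R_{t+1}(\boldsymbol s)$ for every $\lambda\in[0,H]^t$.

At most $t+1$ coordinates of $\boldsymbol y$ are fractional. Indeed, the columns of the positive variables are linearly independent. They are supported on the $t+1$ budget rows and on the flow rows of triples $(i,k,z)$ with positive occupancy. Each such triple has at least one positive variable, so at most $t+1$ triples have two. The action $\boldsymbol a$ of $\hat\pi$ therefore satisfies
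$$\hat F_\lambda(\boldsymbol s,\boldsymbol a)\ge\hat R_{t+1}(\boldsymbol s)-HT .$$

Replacing the nominal transitions by nature's choice lowers $\mathbb E\hat{\mathcal L}_\lambda(\boldsymbol S')$ by at most $H\sum_i\delta^i$. By (5), (8) and Lemma 2, the hypothesis of Lemma 3 holds with $W_t=\hat R_t$ and
$$e=\gamma H\sum_i\delta^i+HT+H^2+H\sqrt{\tfrac12nT\ln(n+1)} .$$
Either kind of nature may choose the nominal model, so $V^*\le\hat R_T+nH\gamma^T\le\hat R_T+H$. Thus $\mathrm{Gap}^{\hat\pi}\le He+H$. Substituting $T\le2H\ln(n+1)$ gives the result. □

### 4.4 Proof of Theorem 1(b)

#### 4.4.1 Tools from complexity theory

A *label cover instance* consists of a biregular bipartite graph with sides $\mathsf U$ and $\mathsf W$, an alphabet $\Sigma$, and a map $\phi_{uw}:\Sigma\to\Sigma$ for each edge $uw$. A labeling of the vertices satisfies $uw$ if $\phi_{uw}$ sends the label of $u$ to the label of $w$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

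**Fact 1** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity) For every $\zeta>0$ there are an alphabet $\Sigma$ and a polynomial-time map from Boolean formulas to label cover instances over $\Sigma$, such that satisfiable formulas give value 1 and unsatisfiable formulas give value at most $\zeta$.

Replacing every vertex on one side by the same number of copies preserves the value, as one sees by selecting a random copy of each vertex. A constant number of instances can therefore be given common sides with $|\mathsf U|=|\mathsf W|=k$, where $k$ is polynomial in their sizes.

For $\mathsf B\subseteq\mathsf W\times\Sigma$, say that $\mathsf B$ *covers* $u\in\mathsf U$ if some $b\in\Sigma$ has $(w,\phi_{uw}(b))\in\mathsf B$ for all neighbors $w$ of $u$.

**Lemma 5** If the value is at most $\varepsilon^3/4$ and $|\mathsf B|\le k/\varepsilon$, then $\mathsf B$ covers at most $\varepsilon k$ vertices.

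Given formulas $\psi_0,\dots,\psi_{N-1}$, call the index $g$ *isolated* if $\psi_g$ is unsatisfiable and all the others are satisfiable.

**Lemma 6** Fix $N\ge2$. If a polynomial-time algorithm finds a non-isolated index for every list of $N$ formulas, then P = NP. If a randomized one does so with any prescribed inverse-polynomial error probability, then RP = NP.

Both lemmas are proved in Appendix B. The first is a standard list-decoding step. The second uses the pruning argument from the theory of selective and membership comparable sets (Selman, 1979; Ogihara, 1995).

#### 4.4.2 The instance

Choose $\varepsilon<\eta/12$ with $1/\varepsilon$ an integer. Take $\Sigma$ from Fact 1 with $\zeta=\varepsilon^3/4$, and define the constants
$$N=2|\Sigma|,\qquad Q=|\Sigma|^N,\qquad J=\varepsilon^{-2},\qquad\kappa_0=\frac{\varepsilon^2}{6Q^2}.$$
Given formulas $\psi_0,\dots,\psi_{N-1}$, construct label cover instances $G_0,\dots,G_{N-1}$ on common sides of size $k$. Write $\phi^g_{uw}$ for the maps of $G_g$. Set
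$$L=kNQJ,\qquad H=L/\varepsilon,\qquad\delta=\kappa/H .$$
Then $\delta L=\kappa\varepsilon$ and $\delta JL=\kappa/\varepsilon$. The budget $m\ge(4Q/\varepsilon)^2$ will be fixed later, in such a way that $\varepsilon m$ and $n_0=m/(\delta L)$ are integers.

*Period* $j$ consists of the times $jL,\dots,(j+1)L-1$. The *service periods* are $j=2,\dots,J+1$. In each service period, assign a distinct time to each of the $kQ$ pairs $(u,x)\in\mathsf U\times\Sigma^N$, and call this time *slot* $(j,u,x)$.

The common arm model has two absorbing states, *good* and *dead*. The good state earns 1 per step, and all other states earn 0. Each non-absorbing state records the time and a role. Initially there are $n_0$ arms with role $\mathrm{source}(u)$ for each $u\in\mathsf U$. There are also $\varepsilon|\Sigma|m$ arms with role $\mathrm{spare}(j,w,0)$ for each service period $j$ and each $w\in\mathsf W$. The nominal dynamics are as follows.

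1. In period 0, activating $\mathrm{spare}(j,w,g)$ changes its *plan* $g$ to $g+1\bmod N$. On entering period 1, each spare draws a uniform label $b\in\Sigma$ and becomes $\mathrm{spare}(j,w,g,b)$.
2. For each service period $j$, at every step of period $j-1$, $\mathrm{source}(u)$ becomes $\mathrm{job}(j,u,x)$ with probability $\delta$ for each $x\in\Sigma^N$. This does not depend on the action.
3. The role $\mathrm{job}(j,u,x)$ is *eligible* for slot $(j,u,x)$. The role $\mathrm{spare}(j,w,g,b)$ is eligible for slot $(j,u,x)$ if $uw$ is an edge of $G_g$ and $\phi^g_{uw}(x_g)=b$.
4. An arm activated in a slot of period $j$ for which it is eligible becomes *served*. It waits, and enters the good state at time $(j+1)L$.
5. Otherwise roles do not change. Arms that are never served enter the dead state at time $(J+2)L$.

The arm model has size polynomial in $k$ and does not depend on $m$. The number of arms is $n=kn_0(1+\kappa|\Sigma|)\le(1+\varepsilon)kn_0$.

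A service in period $j$ has nominal present value $z_j=H\gamma^{(j+1)L}$. Put $\Theta=km\sum_{j=2}^{J+1}z_j$. Since $\gamma^L\ge1-\varepsilon$ and $\gamma^{JL}\le e^{-1/\varepsilon}\le\varepsilon$,
$$\Theta=kmH\gamma^{3L}\frac{1-\gamma^{JL}}{1-\gamma^L}\ge(1-4\varepsilon)\frac{kmH}{\varepsilon}\ge(1-5\varepsilon)\,n\delta H^2.\tag{9}$$

In the nominal model, jobs almost fill every slot. Nature can remove about $m$ jobs per vertex $u$ and period. The next two lemmas determine when the spares can fill the resulting vacancies.

#### 4.4.3 An unsatisfiable formula gives a safe plan

**Lemma 7** If some $\psi_g$ is unsatisfiable, then $V^*\ge(Q-4\varepsilon)\Theta$, even against adaptive nature.

*Proof* Couple each transition with a draw from the nominal kernel, independently across arms given nature's choice. Say that the arm *slips* if the two outcomes differ. A slip has conditional probability at most $\delta$.

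A *nominal copy* of an arm follows these nominal draws up to and including the first slip, and uses fresh nominal draws afterwards. Wherever we use copies below, their actions are predetermined or have no effect. The copies are then independent nominal chains. We count an arm as having a role only if its state also records the correct time.

In period 0, the policy activates each initial spare $g$ times. This takes fewer than $L$ steps, because the spares fit into at most $JkQ$ batches of size $m$. At the start of each service period $j$, the policy schedules up to $m$ available jobs in each slot. Let $h(u,x)$ be the number of places left vacant in slot $(j,u,x)$, and let $h(u)=\sum_xh(u,x)$.

*Step 1: vacancies.* We claim that
$$\mathbb E(h(u)-m)^+\le\varepsilon m.\tag{10}$$
Let $n'$ be the number of initial sources of $u$ that have role $\mathrm{source}(u)$ at the start of period $j-1$. Then $\mathbb E(n_0-n')\le n_0(Q+1)\delta JL$.

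Follow nominal copies of these $n'$ arms through period $j-1$. Given $n'$, the number $B_x$ of copies that become $\mathrm{job}(j,u,x)$ is binomial with parameters $n'$ and
$$\rho=\delta\sum_{t<L}(1-Q\delta)^t\in[\delta L(1-Q\delta L),\ \delta L].$$
Since $m=n_0\delta L$,
$$\mathbb E(m-B_x)^+\le m\big[(Q+1)\delta JL+Q\delta L\big]+\sqrt m\le3Q\kappa m/\varepsilon+\sqrt m .$$

Let $Z$ be the number of these arms that slip during period $j-1$. It is stochastically dominated by a binomial variable with parameters $n_0L$ and $\delta$, whose mean is $m$. Hence $\mathbb E(Z-m)^+\le\sqrt m$. As $h(u)\le Z+\sum_x(m-B_x)^+$, the left side of (10) is at most
$$3Q^2\kappa m/\varepsilon+(Q+1)\sqrt m\le\varepsilon m.$$

*Step 2: filling the vacancies.* Suppose first that exactly $\varepsilon m$ arms have role $\mathrm{spare}(j,w,g,b)$ for each $(w,b)$. For a set $\mathsf I$ of slots of period $j$, let $h(\mathsf I)$ be its total vacancy. Let $\partial\mathsf I$ be the set of pairs $(w,b)$ whose spares are eligible for some slot in $\mathsf I$. By the max-flow min-cut theorem, there is an integral assignment of spares that leaves
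$$\max_{\mathsf I}\big\{h(\mathsf I)-\varepsilon m|\partial\mathsf I|\big\}$$
places vacant. If $\mathsf U(\mathsf I)$ is the set of vertices appearing in $\mathsf I$, then
$$h(\mathsf I)\le m|\mathsf U(\mathsf I)|+\sum_u(h(u)-m)^+ .$$
If $|\partial\mathsf I|>k/\varepsilon$, then $\varepsilon m|\partial\mathsf I|>km\ge m|\mathsf U(\mathsf I)|$. Otherwise Lemma 5 gives $|\mathsf U(\mathsf I)|\le\varepsilon k$, because $\partial\mathsf I$ covers every vertex of $\mathsf U(\mathsf I)$ in $G_g$. By (10), at most $2\varepsilon km$ places remain vacant in expectation.

The policy uses this assignment as far as the actual spares allow. Compare the initial spares of period $j$ with their nominal copies. The expected total shortfall below the supplies $\varepsilon m$ is at most
$$k|\Sigma|\sqrt m+2\delta JL\cdot k\varepsilon|\Sigma|m=k|\Sigma|(\sqrt m+2\kappa m)\le\varepsilon km.$$
The first term accounts for the random labels, and the second for slips. Thus at least $(Q-3\varepsilon)km$ arms are scheduled in period $j$, in expectation.

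*Step 3: rewards.* Each scheduled arm is activated in its slot. We count its rewards only until its first slip after being scheduled. Conditional on the history at time $jL$, their expected discounted sum is at least
$$\sum_{t\ge(j+1)L}\gamma^t\big(1-\delta(t-jL)\big)=z_j(1-\delta L-\gamma\delta H)\ge(1-2\kappa)z_j .$$
No reward is counted twice, since an arm can be scheduled again only after a slip. The policy therefore earns at least $(1-2\kappa)(Q-3\varepsilon)\Theta\ge(Q-4\varepsilon)\Theta$. □

#### 4.4.4 The other plans can be defeated together

Run a policy $\pi$ through period 0 of the nominal model. Let $Y_{j,g}$ be the number of spares of period $j$ that end with plan $g$, and put
$$\omega_g=\frac{\sum_jz_j\,\mathbb EY_{j,g}}{\varepsilon|\Sigma|\Theta}.$$
These weights are nonnegative and sum to one.

**Lemma 8** If $g$ is isolated, then $V^\pi\le(Q-1+\varepsilon+\varepsilon|\Sigma|\omega_g)\Theta$, even against static nature.

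*Proof* For each $g'\ne g$, fix a labeling that satisfies all edges of $G_{g'}$. Let $x^*(u)\in\Sigma^N$ list the labels of $u$ in these labelings, with an arbitrary entry in position $g$.

Nature uses one kernel for all arms. It deletes every transition from $\mathrm{source}(u)$ to $\mathrm{job}(j,u,x^*(u))$, and adds its probability $\delta$ to that of remaining a source. This kernel lies in the $\delta$-ball. It agrees with the nominal kernel throughout period 0, so the law of the $Y_{j,g}$ is unchanged.

In period $j$, the slots with $x\ne x^*(u)$ provide at most $(Q-1)km$ services. The other $k$ slots have no jobs. A spare at $w$ with plan $g'\ne g$ is eligible for one of them only if its label equals the label of $w$ in the fixed labeling of $G_{g'}$. This has probability $1/|\Sigma|$, because labels are drawn after the plans are fixed. In expectation, there are at most $\varepsilon km$ such spares.

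The expected number of services in period $j$ is therefore at most $(Q-1+\varepsilon)km+\mathbb EY_{j,g}$. Multiply by $z_j$ and sum over $j$. □

#### 4.4.5 Completing the reduction

Suppose that $\pi$ satisfies (3). Since $\Lambda$ is polynomial in $k$ and does not depend on $m$, we can choose $m$ polynomial in $k$ with $n^\beta\ge\Lambda^{C+1}/\varepsilon$. Then $\Lambda^Cn^{1-\beta}\le\varepsilon n\delta H^2$, so
$$\mathrm{Gap}^\pi\le(1-\eta+\varepsilon)n\delta H^2<(1-11\varepsilon)n\delta H^2.$$
If an isolated index $g$ had $\omega_g\le2/N=1/|\Sigma|$, then Lemmas 7 and 8 and (9) would give, for either kind of nature,
$$\mathrm{Gap}^\pi\ge(1-6\varepsilon)\Theta\ge(1-11\varepsilon)n\delta H^2.$$
Hence no index with $\omega_g\le2/N$ is isolated.

If $\pi$ is deterministic, one simulation of period 0 gives all the weights, and the smallest is at most $1/N$. If $\pi$ is randomized, polynomially many simulations estimate all the weights to within $1/(2N)$ with the required probability. The smallest estimate then belongs to an index with $\omega_g\le2/N$. Lemma 6 completes the proof. □

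### 4.5 Proof of Theorem 2

**(a)** We show by induction that, for each $\tau\in\mathcal T_t$, nature can hold the expected discounted reward of the first $t$ steps to $\mathcal L_\tau(\boldsymbol s)$. This is clear for $t=0$.

Consider a tree $(\lambda,\nu)$ and any action $\boldsymbol a$. By (6), some $\tau'$ in the support of $\nu$ has $F_{\tau'}(\boldsymbol s,\boldsymbol a)\le\mathcal L_{(\lambda,\nu)}(\boldsymbol s)$. Nature uses the minimizers in (5) for $\tau'$, and then follows its strategy for $\tau'$. This proves the claim. Hence $V^*\le R_t+nH\gamma^t$, and we let $t\to\infty$.

**(b)** Fix $\xi>0$ and $t$. There are finitely many global states, so some finite $\mathcal C\subseteq\mathcal T_t$ satisfies $\min_{\mathcal C}\mathcal L_\tau\le R_t+\xi$ everywhere. Let $\boldsymbol y$ attain the maximum in (7).

Arms of the same class in the same state enter $F_\tau$ only through the sum of their coordinates $y^i$. In each such group, activate as many arms as the integer part of that sum. There are at most $\min(D,n)\le\sqrt{Dn}$ nonempty groups, so each $F_\tau$ decreases by at most $H\sqrt{Dn}$.

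By (5) and Lemma 2, Lemma 3 applies with $W_t=R_t$ and $e=\frac32H\sqrt{Dn}+\xi$. Let $T\to\infty$ and $\xi\to0$.

**(c)** Choose $K$ and $T\ge1$ with $4H^4/K\le\varepsilon/3$ and $H\gamma^T\le\varepsilon/3$. Take the sets $\mathcal C_t$ from Lemma 4, and put $M=\max_{t<T}|\mathcal C_t|$. At time $T-1-t$, compute a basic optimal solution of
$$\max\{\theta:\ \boldsymbol y\in\mathsf Y,\ \theta\le F_\tau(\boldsymbol s,\boldsymbol y)\text{ for all }\tau\in\mathcal C_t\},$$
and activate the arms with $y^i=1$.

The program has $n+1$ variables and at most $M+1$ constraints besides $0\le y^i\le1$. So at most $M$ coordinates of $\boldsymbol y$ are fractional. By (5), (7) and Lemmas 2 and 4, Lemma 3 applies with $W_t=R_t$ and
$$e=HM+H\sqrt{\tfrac n2\ln M}+4nH^3/K .$$
Since $R\le R_T+nH\gamma^T$,
$$V^\pi\ge R-\tfrac23\varepsilon n-H^2M-H^2\sqrt{\tfrac n2\ln M}\ge R-\varepsilon n-C(\gamma,\varepsilon).$$
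For fixed $\gamma$ and $\varepsilon$, both $T$ and $M$ are constants. The policy then evaluates (2) for a constant number of trees per arm, and solves one linear program per step. □

### 4.6 Proof of Theorem 3

*Membership.* Copy the instance polynomially many times, so that the per-arm error in Theorem 2(b) is at most $\varepsilon/3$. Truncate at a polynomial horizon $T$ with $H\gamma^T\le\varepsilon/3$. The truncated robust value satisfies
$$V_{t+1}(\boldsymbol s)=\max_{\boldsymbol a}\min_{p^1,\dots,p^n}\big\{\boldsymbol r(\boldsymbol s,\boldsymbol a)+\gamma\,\mathbb EV_t(\boldsymbol S')\big\}.$$
The expectation is linear in each $p^i$, so nature may be restricted to vertices of the interval sets. Actions, vertices and next states can all be enumerated in polynomial space. Depth-first evaluation with polynomially many bits gives $V_T$ to within $\varepsilon/3$.

*Hardness.* We use stochastic satisfiability (Papadimitriou, 1985). Take a CNF formula with $\ell$ clauses and variables $x_1,\dots,x_k$, of which $d$ are marked *random* and the rest *chosen*. Let $f_k(x)$ be the number of clauses violated by $x$. Let $f_{j-1}(x_1,\dots,x_{j-1})$ be the average of $f_j$ over $x_j$ if $x_j$ is random, and its minimum over $x_j$ otherwise.

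**Fact 2** It is PSPACE-hard to distinguish $f_0=0$ from $f_0\ge\frac12$.

Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error $\frac12$ (Shamir, 1992). Write the verifier's final test in CNF, with auxiliary chosen variables placed last.

For an integer $u\ge1$, set $m=2\ell u$ and $H=6k$. Round $j\in[k]$ consists of a booking step at time $3j-3$ and two slots, $(j,0)$ and $(j,1)$, at the next two times. An arm *wins* if it is activated in the slot for which it is booked. Winners earn 1 at time $3k$, and there are no other rewards. The arms have three roles.

- Each round has $2m$ *blockers*. At its booking step, nature books each of them for one of its two slots.
- Each round with a random variable has $\ell u$ *bets*. A bet that receives action $b$ at the booking step is booked for $(j,b)$.
- Each clause has $u$ *clause arms*. In round $j$, nature may book a not yet booked clause arm for $(j,b)$ if $x_j=b$ satisfies the clause. A clause arm that is never booked also wins.

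Recording the time, role, booking and outcome in the state gives identical arms of polynomial size. Nature's choices are described by intervals $[0,1]$ on the permitted successors. Also, $n=\ell u(1+d+4k)\le6k\ell u$. We claim that, for either kind of nature, the max-min expected number of winners lies in $[\Phi-k,\Phi]$, where
$$\Phi=km+\tfrac12d\ell u+uf_0 .$$

For the upper bound, draw $x$ in advance. Random variables are fair bits, and chosen variables minimize $f_j$. Nature books all blockers of round $j$ for $(j,x_j)$, and books each clause arm in the first round in which $x$ satisfies its clause. For each $x$, this is one static kernel.

At most $m$ arms win in slot $(j,x_j)$, and only bets can win in slot $(j,1-x_j)$. For a random variable, $x_j$ is independent of the bets placed in round $j$, so half of them fall in the latter slot in expectation. The expected number of unbooked clause arms is $uf_0$. Every policy thus has at most $\Phi$ expected winners on average over $x$, and hence for some $x$.

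For the lower bound, the decision maker activates as many booked arms as possible in every slot. After the booking step of round $j$, it defines $x_j$ so that slot $(j,x_j)$ holds at least $m$ blockers. That slot produces $m$ winners. The other slot holds at most $2\ell u=m$ bets and clause arms, so it produces at least as many winners as it holds such arms. An arm of a clause violated by $x$ is either never booked, or booked for a slot of this second kind. Hence there are at least
$$km+uf_k(x)+\sum_{j\ \mathrm{random}}\#\{\text{bets in slot }(j,1-x_j)\}\tag{11}$$
winners.

In a round with a random variable, for each $b\in\{0,1\}$, the decision maker places
$$\tfrac12\ell u+u\big[f_{j-1}(x_1,\dots,x_{j-1})-f_j(x_1,\dots,x_{j-1},b)\big]$$
bets in slot $(j,1-b)$. These two numbers lie in $[0,\ell u]$ and sum to $\ell u$. Rounding them to integers with the same sum changes each by less than 1. For a chosen variable, $f_{j-1}-f_j\le0$ whatever nature does. The differences in (11) therefore telescope to give at least $\Phi-k$ winners. This proves the claim.

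Letting $u\to\infty$, the value per arm tends to
$$\frac Rn=\gamma^{3k}\,\frac{2k\ell+d\ell/2+f_0}{\ell(1+d+4k)} .$$
Since $\gamma^{3k}\ge\frac12$, the two cases of Fact 2 give limits that differ by at least $1/(24k\ell)$. □

## 5 Conclusions

Robust restless bandits with adaptive nature decouple in the many-arm limit, provided that the activation price is random and nature observes it first. Finding the best price process is intractable. For total variation uncertainty, and unless P = NP, no polynomial-time policy has a better worst-case leading term than one that ignores the uncertainty. This gives a precise justification for the certainty equivalence approach of Sinha and Mahajan (2025).

Two questions remain open. Our reduction lets $m/n$ tend to zero, and we do not know the best constant when this ratio is fixed. We also do not know an exact decomposition for static nature.

## A Proof of Lemma 4

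(a) The recursion (2) is monotone, and all values are nonnegative. Deleting the last level of a tree therefore increases neither $v^i$ nor $c$. Appending a level with price zero to a tree of depth $t$ leaves $c$ unchanged, and increases each $v^i$ by at most $\gamma^t$.

(b) Put $\mathcal C_0=\mathcal T_0$. Let $\mathcal C_{t+1}$ consist of the pairs $(\lambda,\nu)$ in which $\lambda$ is a multiple of $H/K$, and $\nu\in\Delta(\mathcal C_t)$ has probabilities that are multiples of $1/(K|\mathcal C_t|)$.

We show that every $\tau\in\mathcal T_t$ has an approximant $\bar\tau\in\mathcal C_t$ with $\|v^i_\tau-v^i_{\bar\tau}\|_\infty\le e_t$ for all $i$ and $|c_\tau-c_{\bar\tau}|\le e_t$, where
$$e_0=0,\qquad e_{t+1}=\gamma e_t+2H^2/K.$$
Given $(\lambda,\nu)\in\mathcal T_{t+1}$, first replace each continuation by its approximant. This causes an error of at most $\gamma e_t$. Next, round the resulting probabilities on $\mathcal C_t$ down, and give the remainder to one atom. This moves mass at most $1/K$, and causes an error of at most $H^2/K$. Finally, round $\lambda$, which causes an error of at most $H/K$.

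Thus $e_t\le2H^3/K$, and $|\mathcal L_\tau-\mathcal L_{\bar\tau}|\le(n+m)e_t\le4nH^3/K$. □

## B Proofs of Lemmas 5 and 6

*Proof of Lemma 5* Suppose that $\theta k$ vertices are covered. At most $\varepsilon k/2$ vertices $w$ have more than $2/\varepsilon^2$ labels in $\mathsf B$. By regularity, at least a fraction $\theta-\varepsilon/2$ of the edges join a covered vertex to a vertex with at most $2/\varepsilon^2$ labels.

Give each covered vertex a label that witnesses the covering. Give each $w$ a uniformly random label from its list in $\mathsf B$, if that list is nonempty. Each of the edges above is satisfied with probability at least $\varepsilon^2/2$. Hence $(\theta-\varepsilon/2)\varepsilon^2/2\le\varepsilon^3/4$, and $\theta\le\varepsilon$. □

*Proof of Lemma 6* To decide a formula $\psi$, maintain a list of prefixes of assignments, starting with the empty prefix. The invariant is that, if $\psi$ is satisfiable, some listed prefix extends to a satisfying assignment. Repeatedly replace a shortest incomplete prefix by its two extensions.

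Whenever the list reaches $N$ members, let $\psi_g$ state that the assignment satisfies $\psi$ and extends a listed prefix other than the $g$-th. Find a non-isolated index $g$, and delete the $g$-th prefix. The deletion could break the invariant only if this prefix were the only one extending to a satisfying assignment. In that case $g$ would be isolated.

There are fewer than $N$ replacements per variable. At the end, test the remaining complete assignments. In the randomized case, a union bound controls the error, and an unsatisfiable formula is never accepted. □
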